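# Gaining Calibration by Losing Expertise: The Limits of Deterministic Calibeating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Hart (2023) showed that calibration can be gained online without losing expertise, by a procedure that randomizes. We determine how much of this survives without randomization. There are finitely many outcomes, and an expert uses finitely many forecasts with limiting frequencies, each of which confines the true probabilities to a known set. Such an expert can make deterministic calibration possible, and we give an exact formula for its worst-case cost in Brier score.

Suppose that the forecasts are known only to be within $w$ of the truth, and lie at least $w$ from the boundary. Then in the worst case the *uncorrected* expert beats every deterministic calibrated procedure by at least $3w^2/8$, and this constant is best possible. For a fixed set of forecasts not contained in a hyperplane, the cost is $\kappa w+o(w)$ as $w\to0$, where $\kappa>0$ is determined by their frequencies and Voronoi cells. The expert's own calibration score is at most $w^2$.

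If instead the expert is certain on some days and unreliable on the others, the refinement score is multiplied by the number of outcomes. No smaller factor can be guaranteed, and this one can when each outcome is certain often enough.

## 1 Introduction

A rain forecaster is *calibrated* if each probability that it announces matches the frequency of rain on the days when it is announced. Its mean squared error, the Brier score $\mathcal B$, splits as $\mathcal B=\mathcal R+\mathcal K$. The calibration score $\mathcal K$ charges for wrong probabilities. The refinement score $\mathcal R$ charges for pooling unlike days, and so a low $\mathcal R$ is evidence of expertise.

Foster and Hart (2023) asked whether one can take an expert's forecasts and, online, remove $\mathcal K$ without raising $\mathcal R$. They gave a deterministic procedure that *calibeats* the expert, which means that its Brier score is asymptotically at most the expert's refinement score. They also gave a calibeating procedure that is itself calibrated. The second procedure randomizes.

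The usual explanation for the randomization is the example of Oakes (1985) and Dawid (1985): let it rain exactly when the forecast is below $50\%$. But this explanation assumes that nothing is known about the weather, whereas the point of calibeating is that an expert is at hand. If the expert is roughly right, the weather is no longer free to behave in this way. This leads to our

> **Question:** *When the expert is roughly right, can one gain calibration without randomizing, and at what cost in expertise?*

Consider an example. An expert announces $25\%$ and $75\%$ on alternate days. The true probability of rain may depend on the past in any way, but it is always within $5$ percentage points of the announcement. The expert's calibration score is thus at most $0.05^2=0.0025$ in the long run.

Now forecast $30\%$ on the low days and $70\%$ on the high days, with two exceptions. When the $30\%$-bin has had too little rain so far, forecast $30\%$ on a high day. When the $70\%$-bin has had too much, forecast $70\%$ on a low day. This procedure is deterministic, and it is calibrated whatever the true probabilities are within the stated range. It repairs each bin with days that are known not to belong there, and this is expensive (see Figure 1).

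| | Forecasts | $\mathcal K$ | $\mathcal R$ | $\mathcal B$ |
|---|---|---|---|---|
| The expert | 25%, 75% | 0.0025 | 0.16 | 0.1625 |
| Corrected in hindsight | 20%, 80% | 0 | 0.16 | 0.16 |
| The deterministic procedure | 30%, 70% | 0 | 0.21 | 0.21 |

*Figure 1: Long-run scores when the true probabilities are 20% and 80%.*

The procedure loses $0.0475$ to the expert, which is nineteen times the largest calibration score that it could have removed. It turns out that *no* deterministic calibrated procedure guarantees a smaller loss. In general, we obtain the

> **Result:** *Enough expertise can replace randomization, but some of the expertise is then lost.*

Throughout, the expert uses finitely many forecasts, with limiting frequencies. Our main tool (Theorem 1 in Section 3) characterizes all the pairs of calibration error and Brier loss that a deterministic procedure can guarantee. We evaluate it in three cases.

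First, suppose that the truth may be anywhere within distance $w$ of the expert's forecast. Then every deterministic calibrated procedure loses at least $3w^2/8$ to the uncorrected expert in the worst case, whichever forecasts the expert uses (Theorem 4 in Section 4). Such a procedure cannot match the expert, let alone calibeat it. In dimension $d$ the loss is at least of order $w^2d/\ln d$. If an average calibration error $k\le w/2$ is tolerated, the bound becomes $\frac38(w-2k)^2$. For rain forecasts spread evenly on a fine grid, this whole curve is asymptotically attained (Theorem 5).

Second, fix the expert's forecasts, in the interior of the forecast set, and let $w\to0$. Deterministic calibration becomes possible exactly when these forecasts do not lie in a hyperplane. The optimal loss is then $\kappa w+o(w)$, with an explicit $\kappa>0$ (Theorem 6 in Section 5). Removing a second-order defect thus has a first-order cost.

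Third, suppose that there are $m$ outcomes, and that the expert knows the outcome on some days and promises nothing on the others. We find exactly how many certain days deterministic calibration requires. No deterministic calibrated procedure guarantees a Brier score below $m$ times the expert's refinement score, and the factor $m$ is attained when each outcome is certain often enough (Theorem 7 in Section 6).

Calibrating a given forecaster with little loss has been studied by Kuleshov and Ermon (2017), Okoroafor, Kleinberg, and Sun (2024), Chen, Huang, Jordan, and Luo (2026), Foster and Hart (2026), and Hu, Tian, and Yang (2026). The last of these includes a tight lower bound on the number of periods needed. The calibrated procedures in these papers randomize, and their losses vanish with time. The losses here do not.

Known deterministic procedures relax the requirement instead. They use weak, smooth, or continuous calibration (Kakade and Foster 2004; Foster and Hart 2018, 2021), or interval forecasts (Gupta and Ramdas 2022). In particular, Theorem 6 of Foster and Hart (2023) combines deterministic calibeating with continuous calibration. We show that it cannot be strengthened to ordinary calibration, even in settings where ordinary calibration and calibeating can each be achieved deterministically.

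The idea of cancelling past errors on predictable days is not ours. It appears in Qiao and Valiant (2021), and it underlies the nontruthfulness results of Haghtalab, Qiao, Yang, and Zhao (2024). Jain and Perchet (2024) show that a forecaster who knows a stationary ergodic process can produce, subject to calibration, exactly the garblings of the true probabilities. Our results measure how much garbling is *forced* on a deterministic forecaster who knows these probabilities only approximately. Theorem 1 is an application of Blackwell's (1956) approachability. The main contribution is the evaluation of its formula in Theorems 4–7.

## 2 The Setup

Let $A\subset\mathbb R^d$ be a finite set of *outcomes*, let $C=\operatorname{conv}A$ be the set of *forecasts*, and let $\gamma$ be the diameter of $C$. For rain, $A=\{0,1\}$. For $m$ outcomes one may take the unit vectors of $\mathbb R^m$. We write $\Delta(A)$ for the set of distributions on $A$, and $[x]_+=\max\{x,0\}$.

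### 2.1 The Scores

Given outcomes $a_1,a_2,\dots$ and forecasts $\mathbf c=(c_1,c_2,\dots)$, let $\bar a^{\mathbf c}_t(x)$ be the average outcome over the periods $s\le t$ with $c_s=x$. The Brier, refinement, and calibration scores are

$$
\mathcal B_t^{\mathbf c}=\frac1t\sum_{s\le t}\|a_s-c_s\|^2,\qquad
\mathcal R_t^{\mathbf c}=\frac1t\sum_{s\le t}\|a_s-\bar a_t^{\mathbf c}(c_s)\|^2,\qquad
\mathcal K_t^{\mathbf c}=\mathcal B_t^{\mathbf c}-\mathcal R_t^{\mathbf c}.
$$

We also use the *calibration error*

$$
K_t^{\mathbf c}=\frac1t\sum_{x\in C}\Big\|\sum_{s\le t:\,c_s=x}(a_s-x)\Big\|.
$$

Since $K_t^2\le\mathcal K_t\le\gamma K_t$, the error and the score vanish together.

### 2.2 The Expert

The expert's forecasts, which we call *labels*, form a fixed sequence $\mathbf b=(b_t)$ in a finite set $B\subset C$. Each $b\in B$ has a limiting frequency $\pi_b>0$.

Each label $b$ comes with a nonempty compact set $P_b\subseteq\Delta(A)$. An *environment* is a probability law on outcome sequences under which the conditional distribution of $a_t$, given the past, always lies in $P_{b_t}$. No stationarity or independence is assumed. Taking $P_b=\Delta(A)$ for all $b$ allows every outcome sequence.

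Our main example is the following. Let $C$ have nonempty interior (otherwise, work in its affine hull), and let $w>0$. The expert is **$w$-accurate** if, for each $b\in B$, the closed ball of radius $w$ around $b$ lies in $C$ and

$$
P_b=\{p\in\Delta(A):\|\mathbb E_p[a]-b\|\le w\}.
$$

In this case $\bar a_t^{\mathbf b}(b)-b$ is a vector of norm at most $w$ plus an average of bounded martingale differences. Therefore, uniformly over environments,

$$
\mathbb E[K_t^{\mathbf b}]\le w+o(1)\qquad\text{and}\qquad\mathbb E[\mathcal K_t^{\mathbf b}]\le w^2+o(1).\tag{1}
$$

### 2.3 Guarantees

A *deterministic procedure* chooses $c_t\in C$ as a function of $a_1,\dots,a_{t-1}$. It may know the sets $P_b$ and the whole sequence $\mathbf b$, which only strengthens our lower bounds.

We compare its Brier score with a benchmark $S_t$ of one of two kinds:

- The *expert's score*, $S_t=\mathcal B_t^{\mathbf b}$. Here put $\theta=1$ and $X_b=\{b\}$.
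- A *multiple of the refinement score*, $S_t=\theta\mathcal R_t^{\mathbf b}$ with $\theta\ge0$. Here put $X_b=C$.

In both cases $S_t$ is the minimum of $(\theta/t)\sum_{s\le t}\|a_s-x_{b_s}\|^2$ over all choices of $x_b\in X_b$.

For $k\ge0$ and $v\in\mathbb R$, a procedure **guarantees $(k,v)$** if

$$
\limsup_{t\to\infty}\,\sup\,\mathbb E[K_t^{\mathbf c}]\le k
\qquad\text{and}\qquad
\limsup_{t\to\infty}\,\sup\,\mathbb E[\mathcal B_t^{\mathbf c}-S_t]\le v,
$$

where the suprema are over environments. It is *calibrated* if the first inequality holds with $k=0$. It *calibeats* if the second holds with $S_t=\mathcal R_t^{\mathbf b}$ and $v=0$.

We use one result of Foster and Hart (2023), their Theorem 3. Let $x_s=\bar a_{s-1}^{\mathbf b}(b_s)$, taken to be any point of $C$ when $b_s$ is new. Then for all outcome sequences

$$
\frac1t\sum_{s\le t}\|a_s-x_s\|^2\le\mathcal R_t^{\mathbf b}+\gamma^2|B|\frac{\ln t+1}{t}.\tag{2}
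$$

For comparison, their Theorem 5 gives *stochastic* procedures that guarantee $(\varepsilon,\varepsilon^2)$ against $\mathcal R_t^{\mathbf b}$, for every $\varepsilon>0$ and all sets $P_b$.

## 3 What Can Be Guaranteed

A *test* is a bounded function $f:C\to\mathbb R^d$, not necessarily continuous. Put $\|f\|=\sup_c\|f(c)\|$. Think of a skeptic who stakes $f(c)$ against the forecast $c$ and collects $f(c)\cdot(a-c)$. Summing bin by bin gives

$$
\frac1t\sum_{s\le t}f(c_s)\cdot(a_s-c_s)\le\|f\|K_t^{\mathbf c}.\tag{3}
$$

Define

$$
\psi_b(c,u,x)=\max_{p\in P_b}\mathbb E_p\big[\|a-c\|^2-\theta\|a-x\|^2+u\cdot(a-c)\big],
$$

$$
W_b(f)=\sup_{x\in X_b}\inf_{c\in C}\psi_b(c,f(c),x),\qquad W(f)=\sum_{b\in B}\pi_bW_b(f),
$$

and

$$
V(k)=\sup_f\big\{W(f)-k\|f\|\big\}.
$$

**Theorem 1.** *Let $k\ge0$ and $v\in\mathbb R$. For either benchmark, some deterministic procedure guarantees $(k,v)$ if and only if $v\ge V(k)$. In particular, a deterministic calibrated procedure exists if and only if $V(0)<\infty$.*

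**Proof.** Fix a procedure, a test $f$, and points $x_b\in X_b$. The forecast $c_t$ is determined by the past. So there is an environment that draws $a_t$ from a distribution attaining the maximum in $\psi_{b_t}(c_t,f(c_t),x_{b_t})$. In this environment, (3) and the description of $S_t$ as a minimum give

$$
\mathbb E[\mathcal B_t^{\mathbf c}-S_t]+\|f\|\,\mathbb E[K_t^{\mathbf c}]
\ \ge\ \frac1t\sum_{s\le t}\inf_c\psi_{b_s}(c,f(c),x_{b_s}).
$$

Let $t\to\infty$ and take the supremum over the $x_b$. If the procedure guarantees $(k,v)$, we get $v+k\|f\|\ge W(f)$. Hence $v\ge V(k)$.

The procedure for the converse is constructed in Appendix A.1. The last statement follows because $\mathcal B_t^{\mathbf c}-S_t\le\gamma^2$ always. ∎

With two outcomes, the theorem gives a simple description of how much expertise deterministic calibration needs.

**Proposition 2.** *Let $A=\{0,1\}$, and let $P_b$ allow the rain probabilities in $[l_b,u_b]$. A deterministic calibrated procedure exists if and only if for every $q\in[0,1]$ there are fractions $\mu_b\in[0,1]$ such that*

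$$
\sum_b\pi_b\mu_b(u_b-q)\le0\qquad\text{and}\qquad\sum_b\pi_b(1-\mu_b)(q-l_b)\le0.\tag{4}
$$

Thus, for each $q$ one must be able to split the days into a group whose average rain probability is surely at most $q$, and a group where it is surely at least $q$. Either group may be empty.

**Proof.** Use Theorem 1 with $\theta=0$. Suppose that (4) has no solution for some $q$. The pairs of left-hand sides form a compact convex set that misses the nonpositive quadrant. Separation gives $\alpha,\beta\ge0$ with

$$
\varepsilon:=\sum_b\pi_b\min\{\alpha(u_b-q),\ \beta(q-l_b)\}>0.
$$

The test equal to $M\alpha$ on $[0,q]$ and to $-M\beta$ on $(q,1]$ has $W(f)\ge M\varepsilon$. Letting $M\to\infty$ gives $V(0)=\infty$.

Conversely, assume (4) and take any test $f$. If $f(0)\le0$ or $f(1)>0$, then forecasting that endpoint shows that $W(f)\le1$. Otherwise some $q$ lies in the closures of both $\{f>0\}$ and $\{f\le0\}$. Take $c'$ in the first set and $c''$ in the second, both within $\varepsilon$ of $q$. Bound the infimum in $W_b(f)$ by the average of its values at $c'$ and $c''$, with weights $\mu_b$ and $1-\mu_b$. By (4), $W(f)\le1+\varepsilon\|f\|$. Since $\varepsilon$ is arbitrary, $V(0)\le1$. ∎

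**Remarks.** *(a)* For a $w$-accurate expert with the equally frequent labels $1/4$ and $3/4$, condition (4) holds exactly when $w\le1/8$.

*(b)* The lower bound in Theorem 1 uses determinism only to let the environment know $c_t$. Randomizing therefore does not help when the realized forecast is leaked, in the sense of Foster and Hart (2018).

## 4 Calibration Costs Expertise

In this section and the next, the expert is $w$-accurate and the benchmark is $\mathcal B_t^{\mathbf b}$. Thus $V(k)$ is the least worst-case loss relative to the uncorrected expert.

Computing $V(k)$ is a covering problem. For a closed ball $Q\subset\mathbb R^d$ with center $z$ and radius $r\ge0$, put

$$
h_Q(b)=\|b-z\|^2-r^2+2w\|b-z\|.
$$

A *cover* $\mathcal Q$ is a family of closed balls, possibly infinite, whose union contains $C$ and whose radii have a finite supremum $r(\mathcal Q)$. The centers may lie outside $C$. Put $H_{\mathcal Q}(b)=\inf_{Q\in\mathcal Q}h_Q(b)$.

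**Proposition 3.** *For a $w$-accurate expert,*

$$
V(k)=\sup_{\mathcal Q}\Big\{\sum_b\pi_bH_{\mathcal Q}(b)-2k\,r(\mathcal Q)\Big\}.
$$

**Proof.** Given $c$ and $f(c)$, put $z=c-f(c)/2$. If $p$ has mean $q$, the expectation in $\psi_b(c,f(c),b)$ equals

$$
\|q-c\|^2-\|q-b\|^2+f(c)\cdot(q-c)=\|b-z\|^2-\|c-z\|^2+2(q-b)\cdot(b-z).
$$

Its maximum over $\|q-b\|\le w$ is $h_Q(b)$, where $Q$ has center $z$ and radius $\|c-z\|$. As $c$ varies, these balls form a cover with $2r(\mathcal Q)=\|f\|$.

Conversely, given a cover, choose for each $c$ a ball containing it, with center $z(c)$, and put $f(c)=2(c-z(c))$. Then $\|f\|\le2r(\mathcal Q)$. Since $\|c-z(c)\|$ is at most the radius of the chosen ball, $W_b(f)\ge H_{\mathcal Q}(b)$. ∎

**Theorem 4.** *For every $w$-accurate expert and every $k\ge0$,*

$$
V(k)\ \ge\ \tfrac38\,[w-2k]_+^2.
$$

*Moreover,*

$$
V(0)\ \ge\ \Big(\frac12-o(1)\Big)\frac{d}{\ln d}\,w^2,
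$$

*where the $o(1)$ term depends only on $d$ and vanishes as $d\to\infty$.*

**Proof.** Fix $r>0$ and a family of parallel hyperplanes spaced $2r$ apart. Take all the balls of radius $r$ centered on these hyperplanes. They cover $\mathbb R^d$, and $H_{\mathcal Q}(b)=y^2+2wy-r^2$, where $y$ is the distance from $b$ to the nearest hyperplane.

Shift the hyperplanes uniformly at random. For each $b$ the distance $y$ is then uniform on $[0,r]$, and so $H_{\mathcal Q}(b)$ has mean $wr-\frac23r^2$. Some shift does at least as well as the mean, which gives

$$
V(k)\ge(w-2k)r-\tfrac23r^2.
$$

Take $r=\frac34(w-2k)$ if this is positive, and let $r\to0$ otherwise.

For the second bound we use Rogers (1957): for $d\ge3$ there is a periodic covering of $\mathbb R^d$ by equal balls with density at most $\vartheta=d\ln d+d\ln\ln d+5d$. Scale the balls to radius $r$ and translate the covering uniformly at random. Let $rY$ be the distance from $b$ to the nearest center, so that $0\le Y\le1$.

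The expected number of centers within distance $ry$ of $b$ is at most $\vartheta y^d$. Hence $\Pr[1-Y\ge s]\le\min\{1,\vartheta e^{-ds}\}$, and integrating gives

$$
\mathbb E[1-Y]\le\eta:=\frac{1+\ln\vartheta}{d}.
$$

Since $Y^2-1\ge-2(1-Y)$, the mean of $H_{\mathcal Q}(b)$ is at least $2w(1-\eta)r-2\eta r^2$. When $\eta<1$, the best $r$ gives $V(0)\ge w^2(1-\eta)^2/(2\eta)$. Finally, $\eta\sim(\ln d)/d$. ∎

The first bound cannot be improved, for any value of $k/w$.

**Theorem 5.** *Let $A=\{0,1\}$, and fix a compact interval $I\subset(0,1)$ of positive length. Divide $I$ into equal cells of length $\delta$, and let a $w$-accurate expert use their midpoints with equal frequencies. For all small enough $w$, all $\delta\le w$, and all $k\ge0$,*

$$
V(k)\le\tfrac38\,[w-2k]_+^2+O(w\delta+w^3),
$$

*where the implied constant depends only on $I$.*

The proof is in Appendix A.2. When $w\to0$ and $\delta/w\to0$, the two theorems give $V(k)=\frac38[w-2k]_+^2+o(w^2)$. By (1), the expert's own calibration error is at most $w$. So, up to an $o(w^2)$ loss, this bound can be halved for free, and any smaller fraction of $w$ costs a loss of order $w^2$.

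**Remarks.** *(a)* Since $\mathcal R_t^{\mathbf b}\le\mathcal B_t^{\mathbf b}$, Theorem 4 shows that every deterministic procedure that calibeats a $w$-accurate expert has a worst-case calibration error of at least $w/2$.

*(b)* The loss is a loss of expertise. A calibrated procedure has $\mathbb E[\mathcal R_t^{\mathbf c}]=\mathbb E[\mathcal B_t^{\mathbf c}]-o(1)$, and so in the worst case its refinement score exceeds the expert's by at least $V(0)$.

*(c)* We can now verify the example of the Introduction. Let $Z$ be the sum of $a_s-0.3$ over the $30\%$-bin, at the start of a pair of days. If $Z\ge2$, the bin receives at most the low day, and the expected change in $Z$ is nonpositive. If $Z\le-2$, it receives the high day, and the expected change is at least $0.4-0.1$. Hence $\mathbb E[Z^2]=O(t)$, and the other bin is symmetric. The procedure is therefore calibrated, and its expected Brier score tends to $0.3\cdot0.7=0.21$. The expert's is at least $0.1625$, and so $V(0)\le0.0475$.

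For the reverse inequality, take $0.25<q<0.3$. Cover $[0,1]$ by $[q-2r,q]$, $[q,1-q]$, and $[1-q,1-q+2r]$. For the outer intervals, $h_Q\to\infty$ at both labels as $r\to\infty$. For the middle one, $h_Q=\frac1{16}-(\frac12-q)^2+\frac1{40}$ at both labels, which tends to $0.0475$ as $q\to0.3$.

## 5 Nearly Perfect Experts

We now fix the labels and their frequencies, and let $w\to0$. An expert with $w=0$ is calibrated as it stands (Dawid 1982). Since the calibration score is at most $w^2$, one might expect the cost of removing it to be of that order too. It is of order $w$.

Let

$$
U_b=\{u\in\mathbb R^d:\ 2u\cdot(b'-b)\le\|b'-b\|^2\text{ for all }b'\in B\}.
$$

This is the Voronoi cell of $b$, translated so that $b$ is at the origin. Let $\rho_b$ be the supremum of $\mathbb E\|u\|$ over all finitely supported distributions on $U_b$ with mean zero, and put

$$
\kappa=2\sum_{b\in B}\pi_b\rho_b.
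$$

In one dimension $\rho_b=(1/\delta_b^-+1/\delta_b^+)^{-1}$, where $\delta_b^\pm$ are the distances from $b$ to its two neighbors in $B$, and a missing neighbor is at distance $\infty$.

**Theorem 6.** *Fix a finite set $B$ in the interior of $C$, and its frequencies $\pi$. Let the expert be $w$-accurate.*

*(i) If $B$ lies in a hyperplane, then no deterministic procedure is calibrated, however small $w>0$ is.*

*(ii) Otherwise $0<\kappa<\infty$, deterministic calibrated procedures exist for all small enough $w$, and*

$$
V(0)=\kappa w+o(w)\qquad\text{as }w\to0.
$$

By (1), the same formula holds when the loss is measured against $\mathcal R_t^{\mathbf b}$.

**Proof.** (i) Let $n$ be a unit normal to the hyperplane. Choose $f(c)=\pm Mn$, with the sign that makes $f(c)\cdot(b-c)\ge0$ for all $b\in B$. Then $W(f)\ge Mw-\gamma^2$, and so $V(0)=\infty$.

(ii) Let $\delta$ be the least distance between two labels. The cell $U_b$ contains the ball of radius $\delta/2$ around $0$, and so $\rho_b\ge\delta/2$.

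For $x\in U_b$, let $G(x)$ be the supremum of $\mathbb E\|u\|$ over finitely supported distributions on $U_b$ with mean $x$. For such a distribution and $e=b'-b$,

$$
\mathbb E|u\cdot e|=2\,\mathbb E[u\cdot e]_+-x\cdot e\le\|e\|^2-x\cdot e.
$$

These vectors $e$ span $\mathbb R^d$, and so $G$ is finite. In particular $\rho_b=G(0)<\infty$. The function $G$ is concave and $G(u)\ge\|u\|$. A supergradient $p_b$ of $G$ at the interior point $0$ therefore satisfies

$$
\|u\|-p_b\cdot u\le\rho_b\qquad\text{for all }u\in U_b.\tag{5}
$$

*The upper bound.* Take any cover. Write $H=H_{\mathcal Q}$ and $N=\max_b[-H(b)]_+$, and put $L=2\gamma+2+4\max_b\|p_b\|$.

Fix $b$ and let $\varepsilon=2Lw\rho_b/\delta^2$. For small $w$ we have $\varepsilon\le1$, and the point $b-(1+\varepsilon)wp_b$ lies in $C$. Take a ball of the cover that contains this point, with center $b+u$ and radius $r$. Then

$$
r^2\ge\|u\|^2+2(1+\varepsilon)w\,p_b\cdot u.\tag{6}
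$$

Evaluating this ball at another label $b'=b+e$ and using (6) gives

$$
-N\le H(b')\le\|e\|^2-2e\cdot u+Lw(1+\|u\|).
$$

Hence $u/(1+s)\in U_b$, where $s=(N+Lw(1+\|u\|))/\delta^2$. By (5), $\|u\|-p_b\cdot u\le(1+s)\rho_b$. Evaluating the same ball at $b$ now gives

$$
H(b)\le2w\big(\|u\|-(1+\varepsilon)p_b\cdot u\big)\le2w\big((1+\varepsilon)(1+s)\rho_b-\varepsilon\|u\|\big).
$$

After substituting for $s$, the coefficient of $\|u\|$ on the right is nonpositive, by the choice of $\varepsilon$. Therefore

$$
H(b)\le2w\rho_b+L'w(w+N),
$$

with a constant $L'$ that depends neither on $w$ nor on the cover. If $N>0$, then some label has $H(b)=-N$, and for this label we may subtract $N$ from the right-hand side. Averaging gives

$$
\sum_b\pi_bH(b)\le\kappa w+L'w^2+\big(L'w-\min_b\pi_b\big)N.
$$

For small $w$ the last term is nonpositive. By Proposition 3, $V(0)\le\kappa w+L'w^2$. In particular, calibrated procedures exist.

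*The lower bound.* Fix $\varepsilon\in(0,1)$. For each $b$ choose finitely many nonzero points $u_i\in(1-\varepsilon)U_b$ and probabilities $\nu_i$ such that

$$
\sum_i\nu_iu_i=0\qquad\text{and}\qquad\rho_b':=\sum_i\nu_i\|u_i\|\ge(1-\varepsilon)^2\rho_b.
$$

Put $\alpha=(1-\varepsilon)\delta/2$. Add to the list, with probability zero, the $2d$ points of norm $\alpha$ on the coordinate axes. They too lie in $(1-\varepsilon)U_b$.

Let $Q_{b,i}$ be the ball with center $b+u_i$ and squared radius

$$
\|u_i\|^2+2w(\|u_i\|-\rho_b')+w^{3/2},
$$

which is positive for small $w$. Its value $h$ at $b$ is $2w\rho_b'-w^{3/2}$. Its value at any other label $b+e$ is at least $\|e\|^2-2e\cdot u_i-O(w)\ge\varepsilon\delta^2-O(w)$.

A point $b+y$ lies in $Q_{b,i}$ if and only if

$$
\|y\|^2-2y\cdot u_i-2w(\|u_i\|-\rho_b')-w^{3/2}\le0.\tag{7}
$$

The $\nu$-average of the left-hand side is $\|y\|^2-w^{3/2}$. So (7) holds for some $i$ when $\|y\|\le w^{3/4}$.

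When $w^{3/4}\le\|y\|\le\alpha/\sqrt d$, one of the added points has $y\cdot u_i\ge\alpha\|y\|/\sqrt d$. For this point the left-hand side is at most $-\alpha w^{3/4}/\sqrt d+2w\rho_b'$, which is negative for small $w$.

The balls $Q_{b,i}$ thus cover all points within $\alpha/\sqrt d$ of a label. Cover the rest of $C$ by balls of radius zero, whose value at every label is at least $\alpha^2/d$. For small $w$ this cover has $H(b)=2w\rho_b'-w^{3/2}$ for every $b$. Hence $V(0)\ge(1-\varepsilon)^2\kappa w-w^{3/2}$, and $\varepsilon$ was arbitrary. ∎

## 6 Experts Who Are Sometimes Certain

Let $A=\{e_1,\dots,e_m\}$ be the unit vectors of $\mathbb R^m$, with $m\ge2$. Suppose that the expert announces $e_i$ with frequency $\sigma_i>0$, and that the outcome is then surely $e_i$. The other labels have total frequency $\lambda>0$ and promise nothing: for them $P_b=\Delta(A)$. Call such an expert *sometimes certain*.

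**Theorem 7.** *Let the expert be sometimes certain.*

*(i) A deterministic calibrated procedure exists if and only if*

$$
\lambda\le\sum_{i=1}^m\sigma_i\frac{z_i}{1-z_i}\qquad\text{for every probability vector }z\text{ with all }z_i<1.\tag{8}
$$

*(ii) If $\theta<m$, then no deterministic procedure guarantees $(0,0)$ against the benchmark $\theta\mathcal R_t^{\mathbf b}$.*

*(iii) If $\sigma_i\ge(m-1)\lambda$ for all $i$, then some deterministic procedure guarantees $(0,0)$ against the benchmark $m\mathcal R_t^{\mathbf b}$.*

For $m=2$, condition (8) reads $\lambda\le2\sqrt{\sigma_1\sigma_2}$. When the $\sigma_i$ are equal it reads $\lambda\le1/m$, by the convexity of $z/(1-z)$. Part (ii) holds however rare the uncertain days are.

**Proof.** For a test $f$, put

$$
g_j(c)=f(c)\cdot(e_j-c)\qquad\text{and}\qquad y_j(c)=\|e_j-c\|^2+g_j(c).
$$

Then $c\cdot g(c)=0$ and $c\cdot y(c)=1-\|c\|^2$. Also $g_j(e_j)=y_j(e_j)=0$.

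(i) Use Theorem 1 with $\theta=0$. Suppose that (8) fails at $z$, and put $\xi_i=z_i/(1-z_i)$. Since $\xi\cdot c=\sum_iz_i(1+\xi_i)c_i$, for each $c$ there is an $i$ with $(1+\xi_i)c_i\le\xi\cdot c$. For this $i$ put

$$
f(c)=M\big((1+\xi_i)e_i-\xi\big).
$$

Then $f(c)\cdot c\le0$, and so $g_i(c)\ge M$ and $g_j(c)\ge-M\xi_j$ for all $j$. Hence $W(f)\ge M(\lambda-\sigma\cdot\xi)$, which is unbounded in $M$.

Conversely, assume (8) and take any test. Put $\xi_j=1-\inf_cg_j(c)\ge1$. Since $m\ge2$, there is a $\tau>0$ for which the numbers $z_j=\xi_j/(\tau+\xi_j)$ sum to $1$. By (8), $\lambda\tau\le\sigma\cdot\xi$.

Take the forecast $c$ with $c_j$ proportional to $1/(\tau+\xi_j)$. For each $i$,

$$
c_i(g_i(c)+\xi_i)\le c\cdot(g(c)+\xi)=c\cdot\xi=c_i(\tau+\xi_i),
$$

and so $g_i(c)\le\tau$. Squared distances in $C$ are at most $2$. Therefore

$$
W(f)\le2+\lambda\tau+\sum_j\sigma_j(1-\xi_j)\le3.
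$$

(ii) Given $c$, let $c_i$ be a smallest coordinate. Then $1-\|c\|^2\ge1-\max_jc_j\ge(m-1)c_i$. Consider the vector

$$
y=(m-1)e_i+\big(1-\|c\|^2-(m-1)c_i\big)(1,\dots,1),
$$

and put $f_j(c)=y_j-\|e_j-c\|^2$. This test is bounded and has $f(c)\cdot c=0$, and so $y(c)=y$. All coordinates of $y$ are nonnegative, and $y_i\ge m-1$.

For the label $e_j$, taking $x=e_j$ gives $W_{e_j}(f)\ge0$. For the other labels take $x=(1/m,\dots,1/m)$, whose squared distance from each outcome is $(m-1)/m$. This yields

$$
V(0)\ge W(f)\ge\lambda(m-1)(1-\theta/m)>0.
$$

(iii) Let $\theta=m$ and take any test. Put $\xi_j=-\inf_cy_j(c)\ge0$, so that $W_{e_j}(f)=-\xi_j$.

Consider an uncertain label $b$. Fix $x\in C$ and $\varepsilon>0$, and put $\ell_j=\|e_j-x\|^2+\varepsilon$. Take $c_j$ proportional to $1/(\ell_j+\xi_j)$. We have

$$
c\cdot\ell=1-\|c\|^2+\|c-x\|^2+\varepsilon\ge c\cdot y(c).
$$

Therefore, for each $i$,

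$$
c_i(y_i(c)+\xi_i)\le c\cdot(y(c)+\xi)\le c\cdot(\ell+\xi)=m\,c_i(\ell_i+\xi_i).
$$

Thus $y_i(c)-m\|e_i-x\|^2\le(m-1)\xi_i+m\varepsilon$ for all $i$, which shows that $W_b(f)\le(m-1)\max_i\xi_i$. Hence

$$
W(f)\le\lambda(m-1)\max_i\xi_i-\sigma\cdot\xi\le0.
$$

So $V(0)\le0$, and Theorem 1 applies. ∎

**Remark.** We have not determined the best factor when (8) holds but the hypothesis of (iii) fails. Nor do we know whether the order $d/\ln d$ in Theorem 4 is best possible.

## A Appendix

### A.1 The Procedure of Theorem 1

Assume that $v\ge V(k)$. The procedure keeps a test, forecasts optimally against it, and moves the test in the direction of the current calibration errors. This is the gradient form of approachability (Zinkevich 2003; Abernethy, Bartlett, and Hazan 2011). Because $W$ is an average over labels, we hold the test fixed over long blocks.

All implied constants below depend only on $\gamma,\theta,k$, and $v$.

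**The parameters.** For each integer $M\ge1$, fix a finite set $D_M\subset C$ that has a point within $M^{-2}$ of each point of $C$. Fix also a power of two $J_M\ge M^4(|D_M|+1)$. Let $\beta_n$ be the supremum, over $t\ge n$, of the $\ell_1$-distance between $\pi$ and the label frequencies up to time $t$. Then $\beta_n\to0$.

Divide time into epochs $(n,2n]$, where $n$ is a power of two. In the epoch $(n,2n]$, use the largest $M=M(n)$ with

$$
J_M\le n\qquad\text{and}\qquad J_M\beta_n\le M^{-2}.
$$

Then $M(n)\to\infty$. In the finitely many periods for which no $M$ is defined, forecast arbitrarily.

Write $D=D_M$ and $J=J_M$, and split the epoch into $J$ blocks of length $T=n/J$. In each block, the vector of label counts is within $4n\beta_n\le4T/M^2$ of $T\pi$ in $\ell_1$-distance.

**The forecasts.** Let

$$
\Omega=\{(f,\mu)\in(\mathbb R^d)^D\times[0,M]:\ \|f(c)\|\le\mu\text{ for all }c\in D\}.
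$$

This set is compact and convex, and its points have squared norm at most $M^2(|D|+1)\le J/M^2$.

Block $j$ uses a point $\omega^j=(f^j,\mu^j)\in\Omega$, starting with $\omega^1=0$. Put $x_s=b_s$ for the first benchmark, and $x_s=\bar a_{s-1}^{\mathbf b}(b_s)$ for the second. In period $s$ of block $j$, forecast

$$
c_s\in\arg\min_{c\in D}\psi_{b_s}(c,f^j(c),x_s),
$$

with ties broken in a fixed order.

Let $y_s\in(\mathbb R^d)^D\times\mathbb R$ have $a_s-c_s$ in the coordinate $c_s$, zero in the other $D$-coordinates, and $-k$ in the last coordinate. Let $\bar y^j$ be the average of $y_s$ over block $j$. Define $\omega^{j+1}$ as the Euclidean projection of $\omega^j+\bar y^j/M$ on $\Omega$.

**One block.** Extend $f^j$ to a test $\tilde f$ on $C$ by using its value at a nearest point of $D$. For $\|u\|\le M$, the function $\psi_b(c,u,x)$ is $(2\gamma+M)$-Lipschitz in $c$. Hence

$$
\psi_{b_s}(c_s,f^j(c_s),x_s)\le W_{b_s}(\tilde f)+O(1/M).
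$$

Since $|W_b(\tilde f)|=O(M)$, the right-hand sides sum over the block to at most $TW(\tilde f)+O(T/M)$. Moreover, $\|\tilde f\|\le\mu^j$, and so $W(\tilde f)-k\mu^j\le V(k)\le v$.

Put $\ell_s=\|a_s-c_s\|^2-\theta\|a_s-x_s\|^2$. In every environment the conditional distribution of $a_s$ lies in $P_{b_s}$. Therefore

$$
\mathbb E\Big[\sum_{s\in\text{block }j}(\ell_s+\omega^j\cdot y_s)\Big]\le Tv+O(T/M).\tag{9}
$$

**One epoch.** For every $\omega\in\Omega$, the projection step gives

$$
\|\omega^{j+1}-\omega\|^2\le\|\omega^j-\omega\|^2+\frac2M\,\bar y^j\cdot(\omega^j-\omega)+\frac{\gamma^2+k^2}{M^2}.
$$

Summing over the first $J'\le J$ blocks yields

$$
\sum_{j\le J'}(\omega-\omega^j)\cdot\bar y^j\le\frac M2\|\omega\|^2+O(J/M)=O(J/M).\tag{10}
$$

For $t\in(n,2n]$, put

$$
Z_t=\sum_{c\in D}\Big\|\sum_{n<s\le t:\,c_s=c}(a_s-c)\Big\|.
$$

The maximum of $\omega\cdot\sum_{n<s\le t}y_s$ over $\omega\in\Omega$ is $M[Z_t-k(t-n)]_+$. When $t$ ends a block, (9) and (10) thus give

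$$
\mathbb E\Big[\sum_{n<s\le t}\ell_s+M[Z_t-k(t-n)]_+\Big]\le v(t-n)+O(n/M).
$$

The second term inside the expectation is nonnegative, and $\ell_s\ge-\theta\gamma^2$. It follows that

$$
\mathbb E\Big[\sum_{n<s\le t}\ell_s\Big]\le v(t-n)+O(n/M)
\qquad\text{and}\qquad
\mathbb E[Z_t]\le k(t-n)+O(n/M).
$$

An incomplete block changes each side by $O(T)=O(n/M)$, and so both bounds hold for all $t$ in the epoch.

**All epochs.** The error terms $n/M(n)$ of the epochs up to time $t$ sum to $o(t)$. By the triangle inequality, $\mathbb E[K_t^{\mathbf c}]\le k+o(1)$. Likewise, $\mathbb E[\sum_{s\le t}\ell_s]/t\le v+o(1)$. For the first benchmark this is the required bound on $\mathbb E[\mathcal B_t^{\mathbf c}-S_t]$, and for the second it implies that bound by (2). All estimates are uniform over environments. ∎

The procedure uses the future of $\mathbf b$ only through the convergence rate $\beta_n$.

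### A.2 The Constant 3/8 Is Best Possible

**Lemma 8.** *Let $I\subset\mathbb R$ be a compact interval of length $|I|\ge8w$, covered by a family $\mathcal Q$ of closed intervals with radii at most $\bar r$. For every $k\ge0$,*

$$
\frac1{|I|}\int_IH_{\mathcal Q}(b)\,db\le\tfrac38[w-2k]_+^2+2k\bar r+\frac{176\,w^3}{|I|}.
$$

**Proof.** Put $g=\frac38[w-2k]_+^2+2k\bar r$ and $F(y)=wy^2-\frac23y^3$. Maximizing $(w-2k)y-\frac23y^2$ over $y\ge0$ shows that

$$
F(y)\le gy\qquad\text{for }0\le y\le\bar r.\tag{11}
$$

We may assume that $\mathcal Q$ is finite: enlarge all radii by $\varepsilon$, take a finite subcover, and let $\varepsilon\to0$ at the end. Discarding intervals only increases $H_{\mathcal Q}$, and so we may also assume that it is a minimal cover of $I$.

Order its intervals by their centers, $z_1<\dots<z_n$. Consecutive intervals intersect, and only $z_1$ and $z_n$ can lie outside $I$. Choose $m_i\in[z_i,z_{i+1}]$ that belongs to both the $i$th and the $(i+1)$st interval.

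Call the nonempty intersections of $I$ with

$$
(-\infty,z_1],\ [z_1,m_1],\ [m_1,z_2],\ \dots,\ [z_n,\infty)
$$

*pieces*. Each piece lies in an interval of the cover, on one side of its center. This center is an endpoint of the piece unless it lies outside $I$. In that case we call the piece *cut*. A cut piece contains an endpoint of $I$, and there are at most two such pieces.

Consider a piece of length $y$ whose far end is at distance $x$ from its center, so that $y\le x\le\bar r$. Let $s$ be the signed distance from the far end toward the center. The radius is at least $x$. Therefore, for all $s\le x$, including negative $s$,

$$
H_{\mathcal Q}\le(x-s)^2-x^2+2w(x-s)=2x(w-s)+s^2-2ws.\tag{12}
$$

The integral of $H_{\mathcal Q}$ over the piece is thus at most

$$
xy(2w-y)+\tfrac13y^3-wy^2,\tag{13}
$$

which equals $F(y)$ when $x=y$. If the piece is not cut, then $x=y$. If $y\ge2w$, then (13) is nonincreasing in $x$. In both cases (11) bounds the integral by $gy$.

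There remain the cut pieces of length less than $2w$. Such a piece adjoins the far end of the next piece, which may be a single point. Let $x$ and $y$ now refer to this neighbor, and apply its bound (12) on the short piece, where $-2w\le s\le0$. The integral over the two pieces together is at most (13) plus $12w^2x+16w^3$.

If the neighbor is not cut, then $x=y$. If it is cut, then it reaches the other end of $I$. In that case $y\ge6w$, and the total coefficient of $x$, namely $y(2w-y)+12w^2$, is negative. Either way, the integral over the two pieces is at most

$$
F(y)+12w^2y+16w^3.
$$

For $y\le6w$ this is at most $gy+88w^3$. For $y\ge6w$ it is negative, because $F(y)\le-y^3/2\le-18w^2y$.

A piece has only one far end, and so it serves as the neighbor of at most one short piece. Since $g\ge0$, summing over the pieces gives $\int_IH_{\mathcal Q}\le g|I|+176w^3$. ∎

**Proof of Theorem 5.** Put $w'=w+\delta/2$, and take $w$ small enough that $|I|\ge12w\ge8w'$. Write $h'$ and $H'$ for the functions defined with $w'$ in place of $w$.

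If $b'$ lies in the cell with midpoint $b$, then for every interval $Q$ with center $z$ and radius $r$,

$$
h_Q(b)=(|b-z|+w)^2-w^2-r^2\le h_Q'(b')+w'^2-w^2.
$$

Take the infimum over a cover $\mathcal Q$ and average over $b'\in I$. Lemma 8, applied with $w'$, gives

$$
\sum_b\pi_bH_{\mathcal Q}(b)-2k\,r(\mathcal Q)\le\tfrac38[w'-2k]_+^2+\frac{176\,w'^3}{|I|}+w'^2-w^2.
$$

Since $\delta\le w$, the right-hand side is $\frac38[w-2k]_+^2+O(w\delta+w^3)$, uniformly in $k$. Proposition 3 completes the proof. ∎

## References

Abernethy, J., P. L. Bartlett, and E. Hazan (2011), "Blackwell Approachability and No-Regret Learning Are Equivalent," *Conference on Learning Theory*.

Blackwell, D. (1956), "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics* 6, 1–8.

Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), "Calibeating Made Simple," arXiv:2603.22167.

Dawid, A. P. (1982), "The Well-Calibrated Bayesian," *Journal of the American Statistical Association* 77, 605–613.

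Dawid, A. P. (1985), "The Impossibility of Inductive Inference," *Journal of the American Statistical Association* 80, 340–341.

Foster, D. P. and S. Hart (2018), "Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics," *Games and Economic Behavior* 109, 271–293.

Foster, D. P. and S. Hart (2021), "Forecast Hedging and Calibration," *Journal of Political Economy* 129, 3447–3490.

Foster, D. P. and S. Hart (2023), "'Calibeating': Beating Forecasters at Their Own Game," *Theoretical Economics* 18, 1441–1474. Full corrected version: arXiv:2209.04892.

Foster, D. P. and S. Hart (2026), "Proper Calibeating," arXiv:2605.26703.

Gupta, C. and A. Ramdas (2022), "Faster Online Calibration without Randomization: Interval Forecasts and the Power of Two Choices," *Conference on Learning Theory*, 4283–4309.

Haghtalab, N., M. Qiao, K. Yang, and E. Zhao (2024), "Truthfulness of Calibration Measures," *Advances in Neural Information Processing Systems*.

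Hu, L., K. Tian, and C. Yang (2026), "Optimal Recalibration of an Online Predictor," arXiv:2607.19689.

Jain, A. and V. Perchet (2024), "Calibrated Forecasting and Persuasion," arXiv:2406.15680.

Kakade, S. M. and D. P. Foster (2004), "Deterministic Calibration and Nash Equilibrium," *Conference on Learning Theory*.

Kuleshov, V. and S. Ermon (2017), "Estimating Uncertainty Online Against an Adversary," arXiv:1607.03594.

Oakes, D. (1985), "Self-Calibrating Priors Do Not Exist," *Journal of the American Statistical Association* 80, 339.

Okoroafor, P., R. Kleinberg, and W. Sun (2024), "Faster Recalibration of an Online Predictor via Approachability," *International Conference on Artificial Intelligence and Statistics*.

Qiao, M. and G. Valiant (2021), "Stronger Calibration Lower Bounds via Sidestepping," *ACM Symposium on Theory of Computing*.

Rogers, C. A. (1957), "A Note on Coverings," *Mathematika* 4, 1–6.

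Zinkevich, M. (2003), "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," *International Conference on Machine Learning*.
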